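# The Information Cost of an Unknown Population in Risk Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A worst-case sample budget describes the hardest population, but a risk certificate is always requested for a particular one. We ask how many observations an oracle could save by knowing that population and designing the best valid test for it. The target is exposure-weighted risk, which includes any bounded mean.

We construct one certifier, valid at every sample size, that needs **at most one more observation than the oracle** once the safety margin is small. The only other condition is that the weighted losses do not lie on a lattice whose spacing is at least their standard deviation.

Two further results hold for every population and concern Orabona's recent leave-one-out test. At every sample size, it is uniformly at least as powerful as every unbiased sequential betting test, including strategies tuned to the true population. Its budget also exceeds the oracle's by at most $C/(v+d)$, where $d$ and $v$ are the first two moments of the weighted margin and $C$ depends only on the two error probabilities.

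## 1 Introduction

A policy has just failed certification. Its owner can pay for more labels or look for a test better suited to the data. The second option is worthwhile only if some valid test needs appreciably fewer observations on this population.

Mean exposure and risk do not settle the question. Take unit exposure, a 10% risk cap, level 5%, and target power 80%. If one input in twenty is entirely wrong and the rest are correct, every valid test needs at least 115 observations. If every input has loss 0.05, the best test needs exactly 52. The two populations have the same exposure and risk.

Anonymous (2027) computes the exact worst-case budget for exposure-weighted risk by reducing each observation to one sampled unit. That paper also finds that direct betting beats sampling on some populations and loses on others. Its comparison of the two uses logarithmic growth, which does not determine fixed-sample power. This leaves open whether one certifier can approach the best budget on each population.

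We answer this question by comparison with a population oracle. Our contributions are:

- **An exact comparison with sampling and betting.** One known test dominates unit sampling and all unbiased betting tests, for every population and sample size. Against ordinary betting tests, which may be biased, it keeps an explicit fraction of the power: 96.1% at a 10% cap (Section 4).
- **An oracle inequality for every population.** The same test is within an explicit additive order of the oracle budget, with no lower bound on exposure, variance, or margin (Section 5.1).
- **A certifier within one observation of the oracle.** At small margins, a new test reduces the gap to one observation outside coarse lattices. On the same populations, the gap of the leave-one-out test can be arbitrarily large (Section 5.2).

## 2 Related Work

Schlag (2007) obtains minimax procedures by mean-preserving randomization, and Anonymous (2027) applies this principle to exposure. Zhu & Duchi (2026) prove validity of mean tests through leave-one-out multipliers. Orabona (2026) develops these multipliers into the randomized test LOOT-Bets, drawing on Hoeffding (1977). He proves exact size, admissibility, worst-case optimality, and first-order efficiency. He also shows that mean-preserving noise cannot increase its power, which already gives the comparison with sampling. The test in Section 4 is his. To our knowledge, its comparisons with arbitrary betting strategies and with the oracle budget are new.

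Betting tests for bounded means (Waudby-Smith & Ramdas, 2024) have been adapted to a fixed horizon by Voráček & Orabona (2025), Taga et al. (2026), and Martinez-Taboada & Ramdas (2026). Clerico (2025) shows that betting generates the maximal e-values under a conditional-mean null. Section 4 bounds what any such strategy can achieve on i.i.d. data.

First-order efficiency with finite-sample validity goes back to Romano & Wolf (2000). It also holds for Gaffke's test, whose validity was proved by Vlassis & Thomas (2026); see Ming et al. (2026). First-order efficiency allows a gap of $o(n)$ observations. We study the gap itself, called deficiency by Hodges & Lehmann (1970).

Higher-order power comparisons are classical (Bickel et al., 1981; Pfanzagl, 1985). We borrow a least favorable null with altered variance from Lehmann & Stein (1948), successive threshold corrections from Hall (1983), and a smoothing kernel from Bohman (1960). Here both the test and its competitor must be exactly valid over the whole bounded class.

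## 3 The Budget of a Population

Fix a policy, a risk cap $\alpha\in(0,1)$, and a level $\delta\in(0,1)$. We observe i.i.d. pairs $O_i=(e_i,L_i)\in[0,1]^2$ of exposure and unit loss from a population $P$. The risk is $\mathbb E[eL]/\mathbb Ee$. Put $a=1-\alpha$, $b=\alpha$, and

$$Z=e(\alpha-L)\in[-a,b],\qquad d=\mathbb EZ,\qquad v=\mathbb EZ^2,\qquad \sigma^2=v-d^2 .$$

The population is *safe* when $d>0$. Write $S=\sum_iZ_i$, $V=\sum_iZ_i^2$, and $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function.

A test $\psi\in[0,1]$ is the probability of certifying given the sample. It is *valid* if $\mathbb E_Q\psi\le\delta$ for every population $Q$ with $d\le0$. It is *unbiased* if, in addition, its power is at least $\delta$ on every safe population. For a target power $1-\beta\in(\delta,1)$, define

$$\mathcal V_n(P)=\sup_{\psi\text{ valid}}\mathbb E_{P^{\otimes n}}\psi,\qquad n^\star(P)=\min\{n:\mathcal V_n(P)\ge1-\beta\}.$$

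The supremum is taken separately for each $P$, so $n^\star(P)$ is the oracle budget. The budget of a fixed sequence of tests is the first sample size at which its power reaches $1-\beta$.

## 4 The Exact Comparison with Sampling and Betting

We first recall the leave-one-out test. For any sample, let $M(\lambda)=\prod_i(1+\lambda Z_i)$ and

$$J_+=\int_0^{1/a}M(\lambda)\,d\lambda,\qquad J_-=\int_{-1/b}^0M(\lambda)\,d\lambda,\qquad h_+=\delta J_+,\qquad h_-=(1-\delta)J_- .$$

With $O_{-i}$ denoting the sample without observation $i$, set

$$\phi_n^{\rm L}=\delta+\sum_{i=1}^nZ_i\min\{h_+(O_{-i}),h_-(O_{-i})\}. \tag{1}$$

Write $n_{\rm L}(P)$ for its budget.

**Lemma 1** (Orabona, 2026, building on Zhu & Duchi, 2026). *The function $\phi_n^{\rm L}$ takes values in $[0,1]$, is valid, and has expectation exactly $\delta$ whenever $d=0$.*

A *betting scheme* starts at $W_0=\delta$ and updates $W_k=W_{k-1}+s_kZ_k$. The stake $s_k$ may use past observations, the horizon, independent coins, and any prior knowledge of $P$. The scheme is *exact* if every $W_k$ lies in $[0,1]$ on every data sequence. It then certifies with probability $W_n$.

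*Unit sampling* retains observation $i$ with probability $e_i$ and marks a retained unit as wrong with probability $L_i$. It then applies the level-$\delta$ binomial test to the retained units. We allow boundary randomization, which only increases its power.

**Theorem 2** (Uniform dominance). *Fix $n\ge1$ and $\alpha,\delta\in(0,1)$. Let $\psi$ be any of the following:*

1. *an exact betting test;*
2. *an unbiased test that has level $\delta$ under every process with $\mathbb E[Z_k\mid O_1,\dots,O_{k-1}]\le0$;*
3. *the unit-sampling test;*
4. *the test $\phi^{\rm L}_m$ applied to $m\le n$ of the observations.*

*Then $\mathbb E_P\phi_n^{\rm L}\ge\mathbb E_P\psi$ for every safe population, and $\mathbb E_P\phi_n^{\rm L}\le\mathbb E_P\psi$ for every other population.*

Thus even an exact betting strategy computed by dynamic programming under the true population cannot beat (1). The proof averages the competitor over data orders and shows that its leave-one-out stake lies below both $h_+$ and $h_-$.

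Ordinary betting allows wealth to overshoot one. It uses stakes $0\le s_k\le W_{k-1}/a$, certifies if wealth ever reaches one, and otherwise certifies with probability at most $W_n$. This covers the product mixtures and the adaptive rule in Anonymous (2027).

**Proposition 3** (Overshoot). *On every safe population, $\phi_n^{\rm L}$ has at least*

$$1-\alpha(1-\alpha)^{(1-\alpha)/\alpha}$$

*times the power of any ordinary betting test. No larger factor holds for all $n$ and $\delta$. If $(1-\alpha)^n<\delta$, no valid test dominates all ordinary betting tests.*

Appendix A proves these statements and checks the opening example.

## 5 The Oracle Budget

We now allow the competitor to be any valid test. Let $Q$ be a population equivalent to $P$ with $\mathbb E_QZ=0$. Let $\ell_n$ be the log likelihood ratio of $P^{\otimes n}$ to $Q^{\otimes n}$, and define

$$D_n(t)=e^t\delta+\mathbb E_P(1-e^{t-\ell_n})_+ .$$

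A change of measure gives, for every test $\psi$ and real $t$,

$$D_n(t)-\mathbb E_P\psi=e^t(\delta-\mathbb E_Q\psi)+\mathbb E_P\Big[|1-e^{t-\ell_n}|\,\big|\mathbf 1\{\ell_n>t\}-\psi\big|\Big]. \tag{2}$$

In particular, $\mathcal V_n(P)\le D_n(t)$. Both theorems below show that the increase in $D_n(t)$ from additional observations covers the loss in (2).

### 5.1 A bound for every population

**Theorem 4** (Uniform oracle inequality). *There is a constant $C_{\delta,\beta}$ such that, for every $\alpha\in(0,1)$ and every safe population,*

$$n^\star(P)\le n_{\rm L}(P)\le n^\star(P)+\frac{C_{\delta,\beta}}{v+d}.$$

When $v\ge4d$, the oracle budget has order $v/d^2$. As the margin shrinks with $v$ fixed, that budget diverges while the gap stays bounded. Appendix B gives the proof.

### 5.2 One additional observation

To remove the constant, we need a mild condition on the resolution of the data. Define

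$$\gamma(P)=\min\Big\{\sigma,\ 1-\max_{1\le u\le2\pi/\sigma}|\mathbb Ee^{iuZ}|\Big\},$$

with $\gamma=0$ if $\sigma=0$. Then $\gamma(P)>0$ exactly when $\sigma>0$ and $Z$ is not supported on an arithmetic progression of spacing at least $\sigma$. Every nonlattice law qualifies, as does every sufficiently fine lattice law.

**Theorem 5** (The oracle saves at most one observation). *There is a sequence of tests $\phi_n^{\rm C}$, depending only on $\alpha$ and $\delta$ and valid at every $n$, with the following property. For every $\beta\in(0,1-\delta)$ and $\eta>0$, there is $d_0>0$ such that its budget satisfies*

$$n^\star(P)\le n_{\rm C}(P)\le n^\star(P)+1$$

*for all populations with $\gamma(P)\ge\eta$ and $0<d\le d_0$.*

The test adds a small random perturbation to $S$ and compares the result with a corrected Studentized threshold. The perturbation has one quarter of the estimated variance of a single observation. Its characteristic function has compact support, which permits calibration to accuracy $o(1/n)$ even for discrete data. We then choose $Q$ in (2) so that the likelihood ratio reproduces the fluctuations of the estimated threshold. As a result, estimating the variance costs nothing at this order relative to a valid oracle.

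The leave-one-out test does not have this property.

**Proposition 6** (The gap of the leave-one-out test). *Let $P_j$ be safe populations under which $Z$ converges in law to a nondegenerate, nonlattice variable $Z_0$ of mean zero. Put*

$$\kappa=\frac{\mathbb EZ_0^4}{3(\mathbb EZ_0^2)^2}-\frac{(\mathbb EZ_0^3)^2}{4(\mathbb EZ_0^2)^3}.$$

*For all large $j$,*

$$\kappa-\tfrac54\le n_{\rm L}(P_j)-n^\star(P_j)\le\kappa+1.$$

Cauchy–Schwarz gives $\kappa>0$. Exposing each input independently with probability $q$ divides $\kappa$ by $q$ and multiplies $v$ by $q$. The order in Theorem 4 is therefore attained by $\phi^{\rm L}$, while the gap of $\phi^{\rm C}$ remains at most one at small margins. Appendix C proves Theorem 5 and Proposition 6.

## 6 Discussion and Conclusion

For a fixed policy and i.i.d. data, these results limit what a search for a better test can gain. Relative to (1), unit sampling and unbiased betting gain nothing. An unrestricted oracle gains at most order $1/(v+d)$ observations. Relative to $\phi^{\rm C}$, it gains at most one under the conditions of Theorem 5.

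Both certifiers are randomized. We have not evaluated $C_{\delta,\beta}$ or $d_0$. The construction of $\phi^{\rm C}$ uses a cutoff defined by a supremum over null populations, for which we give no efficient algorithm. Theorems 4 and 5 concern different tests, although independent development data may be used to choose between them. We do not determine whether the last observation can be removed, or the best gap on coarse lattices.

## A Exact Finite-Sample Dominance

### A.1 Two ceilings

For a symmetric function $h$ of $n-1$ observations, write $\mathcal Ah=\sum_iZ_ih(O_{-i})$. Independence gives $\mathbb E\mathcal Ah=nd\,\mathbb Eh$. Integrating the product rule for $M'$ gives

$$U_+:=\delta M(1/a)=\delta+\mathcal Ah_+,\qquad U_-:=1-(1-\delta)M(-1/b)=\delta+\mathcal Ah_- . \tag{3}$$

*Proof of Lemma 1.* We recall the argument of the cited papers. Put $p=J_-/(J_++J_-)$, and use a subscript $i$ for evaluation at $O_{-i}$. Then

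$$\phi^{\rm L}_n=U_+-\sum_iZ_i\,(h_{+,i}-h_{-,i})_+,\qquad h_+-h_-=(J_++J_-)(\delta-p). \tag{4}$$

Removing a larger observation decreases $J_+$ and increases $J_-$. Thus the $p_i$ are ordered as the $Z_i$.

View (4) as a piecewise linear function of $\delta$. Its slope starts at $M(1/a)\ge0$. It rises at the breakpoints of negative observations, then falls at those of positive observations, and ends at $M(-1/b)\ge0$. The function is therefore nondecreasing, from $0$ at $\delta=0$ to $1$ at $\delta=1$. Its expectation is $\delta+nd\,\mathbb E\min(h_+,h_-)$, which proves the remaining claims. □

Write $\psi\preceq\psi'$ if $\psi'-\psi=\sum_iZ_ig_i(O_{-i})$ for bounded measurable functions $g_i\ge0$. This relation is transitive.

**Lemma 7.** *If $\psi\preceq U_+$ and $\psi\preceq U_-$, then $\psi$ satisfies the conclusion of Theorem 2.*

*Proof.* We first show that $\mathcal A$ is injective on symmetric functions. Suppose $\mathcal Ah=0$, and let $o^*=(1,0)$, for which $Z=b$. If $y$ has $k$ coordinates equal to $o^*$, then

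$$0=\mathcal Ah(y,o^*)=(k+1)b\,h(y)+\sum_{j:\,y_j\ne o^*}Z(y_j)\,h(y_{-j},o^*).$$

Induction on the number of coordinates different from $o^*$ gives $h=0$.

Now average $\psi$ over permutations to obtain $\bar\psi$, which has the same power. The hypotheses give $U_\pm-\bar\psi=\mathcal Ag_\pm$ with symmetric $g_\pm\ge0$. By (3),

$$\bar\psi-\delta=\mathcal A(h_+-g_+)=\mathcal A(h_--g_-).$$

The two arguments of $\mathcal A$ are therefore the same function $h$, and $h\le\min(h_+,h_-)$. Finally,

$$\mathbb E_P(\phi_n^{\rm L}-\psi)=nd\;\mathbb E_P[\min(h_+,h_-)-h],$$

and the last expectation is nonnegative. □

### A.2 Proof of Theorem 2

*Exact betting.* Condition on any independent coins. The outcomes $Z_k=-a$ and $Z_k=b$ force $s_k\le W_{k-1}/a$ and $s_k\le(1-W_{k-1})/b$. Telescoping gives

$$U_+-W_n=\sum_kZ_k\Big(\frac{W_{k-1}}a-s_k\Big)\prod_{j>k}\Big(1+\frac{Z_j}a\Big),$$

$$U_--W_n=\sum_kZ_k\Big(\frac{1-W_{k-1}}b-s_k\Big)\prod_{j>k}\Big(1-\frac{Z_j}b\Big).$$

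In each summand, the coefficient of $Z_k$ is nonnegative and does not involve $O_k$. Lemma 7 applies.

*Unbiased tests valid under dependence.* We show that such a test is an exact betting test. Unbiasedness and continuity give $\mathbb E_Q\psi=\delta$ for every finitely supported $Q$ with $d=0$.

Let $\mathbb M$ be a finitely supported law under which the $Z_k$ are martingale differences. Choose such a $Q$ charging every value used by $\mathbb M$. For small $\epsilon>0$, we can write $Q^{\otimes n}=\epsilon\mathbb M+(1-\epsilon)\mathbb M'$. The probability law $\mathbb M'$ also satisfies the martingale constraints, because they are linear. Both expectations of $\psi$ are at most $\delta$, so $\mathbb E_{\mathbb M}\psi=\delta$.

Let $Q_0$ be the law on $\{(1,0),(1,1)\}$ with $d=0$. Define $W_k$ by averaging $\psi$ over the observations after $k$, drawn independently from $Q_0$. Fix a history $o$ of length $k-1$ and a finitely supported law $R$ with $d=0$. Take a finitely supported martingale law that charges $o$ and uses $Q_0$ from step $k$ onward. Replacing step $k$ by $R$ after this history leaves the expectation of $\psi$ unchanged. Hence

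$$\int\big(W_k(o,\cdot)-W_{k-1}(o)\big)\,dR=0.$$

Subtract the multiple $s_kZ$ that makes the integrand vanish at $(1,0)$. Taking $R=Q_0$ shows that it vanishes at $(1,1)$. Any other point can be balanced against these two, so it vanishes everywhere. Thus $\psi=W_n$ is an exact betting test.

*Unit sampling.* Let $\widetilde Z_i\in\{0,b,-a\}$ encode a discarded, correct, or wrong unit. Then $\mathbb E[\widetilde Z_i\mid O_i]=Z_i$. For a fixed retained set $I$, the null Doob martingale of the binomial test is an exact scheme on $\{-a,b\}^I$. Discarded units do not change $U_\pm$, so the telescoping identities give

$$U_\pm(\widetilde Z)-\psi(\widetilde Z)=\sum_{i\in I}\widetilde Z_i\,g^\pm_{I,i}(\widetilde Z_{I\setminus\{i\}}),\qquad g^\pm_{I,i}\ge0.$$

In summand $i$, replace $I$ by $\{i\}\cup\{j\ne i:\widetilde Z_j\ne0\}$, and sum over all $i$. The value is unchanged, and each coefficient now depends only on $\widetilde Z_{-i}$. Averaging over the independent sampling coins gives the hypotheses of Lemma 7.

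*Fewer observations.* By definition, $\phi^{\rm L}_m\preceq U_\pm$ for the sample of size $m$. Adding an observation increases $U_+$ by $Z_{m+1}U_+/a$ and $U_-$ by $Z_{m+1}(1-U_-)/b$. Both coefficients are nonnegative, so transitivity completes the proof. □

### A.3 Proof of Proposition 3

Define $f(w)=w$ for $0\le w\le a$ and $f(w)=1-b(a/w)^{a/b}$ for $w\ge a$. This function is increasing, concave, and differentiable. It satisfies $f(w)\le w$ and

$$f(w)+(b/a)\,wf'(w)\le1. \tag{5}$$

Stop the ordinary scheme $W$ when it reaches one. Define a second scheme by $W'_0=\delta$ and

$$s'_k=\min\{f'(W_{k-1})s_k,\ (1-W'_{k-1})/b\}.$$

We claim that $f(W_k)\le W_k'\le1$. Assume this at step $k-1$. The upper bound at step $k$ follows from the stake cap. For the lower bound, the inequality

$$W'_{k-1}+s'_kx\ge f(W_{k-1})+f'(W_{k-1})s_kx$$

holds at $x=-a$, and at $x=b$ by (5). It therefore holds on $[-a,b]$. At $x=Z_k$, its right side is at least $f(W_k)$ by concavity.

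So $W'$ is exact and $W_n'\ge f(1)\min(1,W_n)$. Theorem 2 gives the factor $f(1)=1-ba^{a/b}$.

For sharpness, take $\delta=a$ and a constant $Z$ with $\delta(1+Z/a)^n=1$. Betting has power one. For constant positive data, $\phi_n^{\rm L}=\min(U_+,U_-)$, which here tends to $1-ba^{a/b}$.

Finally, suppose $a^n<\delta$ and a valid test dominates all ordinary betting tests. Choose $z_1\in(0,b)$ with $\delta(1+z_1/a)^n\ge1$. Consider unit-exposure populations with $Z\in\{-a,z_1,b\}$. Power is a polynomial on the affine plane of their weights.

Comparison with zero stakes forces this polynomial to equal $\delta$ on a segment of the line $d=0$. Comparison with maximal stakes forces it to equal one on a segment of the line $\Pr(Z=-a)=0$. These identities extend to the whole lines. The lines intersect because $z_1\ne b$, a contradiction. □

### A.4 The opening example

Mixing $P$ with the point $(1,1)$ at weight $d/(a+d)$ produces a null population. Hence $\mathcal V_n(P)\le\delta(1+d/a)^n$. For constant loss $0.05$, this bound is $0.05(19/18)^n$, which first reaches $0.8$ at $n=52$. The test (1) attains the bound there. For Bernoulli losses, data processing for binary relative entropy gives $n\ge\mathrm{kl}(0.8,0.05)/\mathrm{kl}(0.05,0.1)>114$.

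## B The Uniform Oracle Inequality

### B.1 The location of the decision boundary

We first show that (1) is close to a self-normalized test on every sample.

**Lemma 8.** *Let $\Delta=S-z\sqrt V$. There is $C_0\ge1$, depending only on $\delta$, such that*

$$|\phi_n^{\rm L}-\mathbf 1\{\Delta>0\}|\le C_0e^{-|\Delta|}.$$

*Proof.* We claim that $\delta-p$ has the sign of $\Delta$ whenever $|\Delta|$ exceeds a constant depending only on $\delta$.

The function $\log M$ is concave and vanishes at zero. Suppose $\lambda\in(0,1/a]$ and $c=\lambda^{-1}\log M(\lambda)>0$. Comparison with the chord gives $J_-\le1/c$ and $J_+\ge(M(\lambda)-1)/c$. Thus $p\le1/M(\lambda)$. By symmetry, $1-p\le1/M(-\lambda)$ for $\lambda\in(0,1/b]$.

Put $K=2-\log\min(\delta,1-\delta)$, which exceeds $|z|$, and take $\lambda=1/\max(2,\sqrt V)$. The bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\log M(\pm\lambda)\ge\pm\lambda S-1$. This proves the claim when $|S|\ge K\max(2,\sqrt V)$. Outside that case, $\Delta$ is bounded if $\sqrt V\le16(K+1)$.

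It remains to treat $\sqrt V>16(K+1)$ and $s=S/\sqrt V\in[-K,K]$. For $|u|\le\sqrt V/4$, Taylor's formula gives

$$\big|\log M(u/\sqrt V)-su+u^2/2\big|\le|u|^3/\sqrt V\le u^2/4 .$$

At the two endpoints, $\log M(u/\sqrt V)\le-|u|$. Concavity extends this bound to all larger $|u|$ in the domain. Integrating over each half-line yields $p=\Phi(-s)+O_\delta(V^{-1/2})$. The difference $\delta-\Phi(-s)$ has the sign of $\Delta$ and magnitude at least $\Phi'(K)|\Delta|/\sqrt V$. The claim follows.

Deleting an observation changes $\Delta$ by at most $1+|z|$. Hence $\phi_n^{\rm L}=U_+$ when $\Delta$ is below a negative constant, and $\phi_n^{\rm L}=U_-$ when it is above a positive constant.

Bernoulli's inequality gives $M(1/a)\le M(1)^{1/a}$. Also $\log(1+x)\le x-x^2/4$ on $(-1,1]$. In the first case, therefore,

$$\phi^{\rm L}_n\le\min\{1,M(1/a)\}\le M(1)\le e^{S-V/4}\le e^{z^2+\Delta}.$$

In the second case, the same argument gives $1-\phi_n^{\rm L}\le M(-1)\le e^{z^2-\Delta}$. Enlarging the constant covers bounded $\Delta$. □

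### B.2 Proof of Theorem 4

Constants below depend only on $\delta$ and $\beta$. Lemma 8, with Chebyshev's and Markov's inequalities, gives

$$1-\mathbb E_P\phi_n^{\rm L}\le\Pr(\Delta\le nd/2)+C_0e^{-nd/2}\le\frac{16(1+z^2)v}{nd^2}+C_0e^{-nd/2}.$$

Thus $n_{\rm L}\le C_1(v/d^2+1/d)$. This proves the theorem when $v\le Kd$, for any fixed $K$. Assume now that $v\ge Kd$, where $K\ge4$ will be chosen last.

*The null population.* On $[0,1/2]$, the derivative of $\lambda\mapsto\mathbb E[Ze^{-\lambda Z}]$ lies in $[-2v,-v/2]$. This function therefore has a root $\lambda\in[d/(2v),2d/v]$. Put $\omega=\log\mathbb Ee^{-\lambda Z}$ and $dQ=e^{-\lambda Z-\omega}dP$. Then $\mathbb E_QZ=0$. Since $\lambda$ minimizes the exponential moment, $\omega\le0$. Jensen's inequality gives $\omega\ge-\lambda d$.

Let $n=n^\star(P)$. We have $\mathrm{KL}(P\|Q)\le\lambda d\le2d^2/v$. Pinsker's inequality and the upper bound on $n_{\rm L}$ give

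$$(1-\beta-\delta)^2\le nd^2/v\le2C_1. \tag{6}$$

Take $k=\lceil w_0^2/v\rceil$, $w=\sqrt{kv}$, and $N=n+k$, where $w_0$ is a large constant. Then $w_0^2\le w^2\le w_0^2+1$. By (6), a sufficiently large $K$ ensures $k\le n$ and $kd\le w$. Choose $t$ so that $\ell_N-t=\lambda x$, where $x=S_N-z\sqrt{Nv}$ and $S_N=\sum_{i\le N}Z_i$.

*The loss of the test.* Put $R=z(\sqrt V-\sqrt{Nv})$, so that $\Delta=x-R$. Lemma 8 implies $|\phi_N^{\rm L}-\mathbf 1\{x>0\}|\le C_0e^{|R|-|x|}$. Since $\lambda\le1/2$ and $\mathbb E_Q\phi_N^{\rm L}=\delta$, identity (2) gives

$$D_N(t)-\mathbb E_P\phi_N^{\rm L}\le C\lambda\,\mathbb E_P\big[e^{|R|}e^{-|x|/4}\big].$$

Split the sample into two nearly equal parts, with sizes $N_j$ and sums of squares $V_j$. Let $\rho_j=\sqrt{V_j}-\sqrt{N_jv}$. The triangle inequality in the plane gives $|R|\le|z|(|\rho_1|+|\rho_2|)$, so

$$e^{|R|}\le e^{2|z\rho_1|}+e^{2|z\rho_2|}.$$

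Chernoff bounds for sums of $[0,1]$ variables give $\Pr(|\rho_j|\ge u)\le2e^{-u^2/2}$. Both terms therefore have bounded expectation.

Because $\sigma^2\ge v/2$ and $|Z-d|\le1$, the Berry–Esseen theorem shows that the sum over either part falls in any unit interval with probability at most $C/\sqrt{Nv}$. Condition on part $j$ and apply this bound to the other part. We obtain

$$D_N(t)-\mathbb E_P\phi_N^{\rm L}\le C_2\lambda/\sqrt{nv}. \tag{7}$$

*The gain from $k$ observations.* We have

$$D_N(t)-D_n(t)=\mathbb E_Q\big[(e^{\ell_N}-e^t)_+-(e^{\ell_n}-e^t)_+\big].$$

Conditional on the first $n$ observations, this expectation is nonnegative by Jensen's inequality. Keep only the event $H=\{-\lambda w\le\ell_n-t\le0\}$, for which $e^tQ(H)\ge P(H)$. Then

$$D_N(t)-D_n(t)\ge\lambda w\,P(H)\,Q(\ell_N-\ell_n\ge2\lambda w).$$

Since $kd\le w$, the last event contains $\{S_N-S_n\ge3w\}$. Under $Q$, this sum has mean zero and variance at least $w^2/2$. Berry–Esseen bounds its probability below by a positive constant once $w_0$ is large.

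The event $H$ places $S_n$ in an interval of length $w$. By (6) and $k\le n$, the interval lies within $C\sqrt{nv}$ of $nd$. Berry–Esseen gives $P(H)\ge(cw-C)/\sqrt{nv}$. For large $w_0$, therefore,

$$D_N(t)-D_n(t)\ge c_2\lambda w^2/\sqrt{nv}. \tag{8}$$

The constants $c_2$ and $C_2$ do not depend on $w_0$ or $K$. Choose $w_0$ so that (8) exceeds (7), and then choose $K$. This gives $\mathbb E_P\phi_N^{\rm L}\ge D_n(t)\ge1-\beta$. Finally, $k\le2(w_0^2+1)/(v+d)$. □

## C Certification Within One Observation

Throughout this appendix, $\varepsilon=n^{-1/2}$. We apply $\gamma$ to any law on $[-1,1]$. It is invariant under shifts and continuous under weak convergence; at degenerate laws, continuity follows from $0\le\gamma\le\sigma$. By compactness, it is uniformly continuous in the Lévy metric.

### C.1 Smoothing

Let $\zeta$ be independent of the data, with distribution function $F$ and density

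$$F'(x)=\frac{8\cos^2(\pi x)}{\pi^2(1-4x^2)^2}.$$

Its characteristic function is

$$\chi(u)=\Big[\Big(1-\frac{|u|}{2\pi}\Big)\cos\frac u2+\frac1\pi\sin\frac{|u|}2\Big]\mathbf 1\{|u|\le2\pi\}=1-\frac{u^2}8+O(|u|^3).$$

Thus $\zeta$ is symmetric with variance $1/4$. Both $F'$ and $F''$ are $O((1+x^4)^{-1})$.

**Lemma 9.** *For each $\eta>0$ there is $c_0>0$ with the following property. Suppose $Z$ lies in a subinterval of $[-1,1]$ of length one and has $\gamma\ge\eta$. Let $|Y-Z|\le c_0$ and $|\varsigma-\sigma|\le c_0$. Then*

$$|\mathbb Ee^{iuY}|\le e^{-c_0u^2}\qquad(|u|\le2\pi/\varsigma). \tag{9}$$

*Let $s^2$ be the variance of $Y$, and $\varrho_3,\varrho_4$ its standardized cumulants. For i.i.d. copies, the distribution function of $[\sum_{i\le k}(Y_i-\mathbb EY)+\varsigma\zeta]/(s\sqrt k)$ equals*

$$\Phi-\frac{\varrho_3}{6\sqrt k}\Phi^{(3)}+\frac1k\Big[\frac{\varsigma^2}{8s^2}\Phi^{(2)}+\frac{\varrho_4}{24}\Phi^{(4)}+\frac{\varrho_3^2}{72}\Phi^{(6)}\Big]+O_\eta(k^{-3/2}) \tag{10}$$

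*uniformly on the line.*

*Proof.* For small $c_0$, we have $s\ge\eta/2$, and $Y$ has range at most two. With $Y'$ an independent copy and $|u|\le1$,

$$|\mathbb Ee^{iuY}|^2=\mathbb E\cos u(Y-Y')\le1-s^2u^2/2.$$

For $1\le|u|\le2\pi/\varsigma$, the definition of $\gamma$ and Lipschitz continuity give $|\mathbb Ee^{iuY}|\le1-\eta/2$. These two bounds prove (9).

By Fourier inversion, the error in (10) is at most a constant times the integral of the difference of the two Fourier–Stieltjes transforms against $du/|u|$. For $|u|\le\log k$, the cumulant expansion and the expansion of $\chi$ bound that difference by $k^{-3/2}|u|^3e^{-u^2/2}$ times a fixed polynomial in $|u|$. For larger $|u|$, both transforms are $O(e^{-cu^2})$, by (9) and the support of $\chi$. Integration proves (10). □

### C.2 Construction and exact validity

Call the first $m=\lfloor n/2\rfloor$ observations the pilot, and put $\tau=m/n$. Let $\widehat P$, $\bar Z$, $\hat\sigma^2$, and $\hat c$ denote its empirical law, mean, variance, and central moments. Define

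$$T_n=S+\hat\sigma\zeta-\frac z{2\hat\sigma\sqrt n}\Big[n\hat\sigma^2+\sum_{i=1}^n(Z_i-\bar Z)^2\Big]-B_1(\hat c,\tau)-\varepsilon B_2(\hat c,\tau). \tag{11}$$

Both $S$ and the sum of squares use the entire sample.

**Lemma 10.** *There are functions $B_1,B_2$ of finitely many central moments and $\tau$, smooth wherever the variance is positive and $0<\tau<1$, such that*

$$Q(T_n>0)=\delta+O_\eta(n^{-4/3}).$$

*This holds for each $\eta>0$, uniformly over mean-zero laws $Q$ with range at most one and $\gamma(Q)\ge\eta$.*

*Proof.* Start with arbitrary smooth $B_1,B_2$. Let $c$ denote the moments of $Q$. Let $\widehat m$ collect enough raw pilot moments to evaluate (11), and put $\Xi_j=\sqrt m(\widehat m_j-c_j)$. By Hoeffding's inequality, the event $|\Xi|>\log n$ contributes $O(\varepsilon^3)$ to every expectation below, even with polynomial weights in $\Xi$. For large $n$, it includes the event $\hat\sigma=0$.

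*Conditioning on the pilot.* Each remaining observation enters (11) through

$$Y_i=Z_i-\frac{z\varepsilon}{2\hat\sigma}(Z_i-\bar Z)^2.$$

Lemma 9 applies with $k=n-m$ and $\varsigma=\hat\sigma$. Thus $Q(T_n\le0\mid\text{pilot})$ is (10) evaluated at

$$x=\frac{-\sqrt\tau\,\Xi_1+\frac z{2\hat\sigma}\big[(1+\tau)\hat\sigma^2+(1-\tau)(\sigma^2+\bar Z^2)\big]+\varepsilon B_1+\varepsilon^2B_2}{s\sqrt{1-\tau}}.$$

Apart from the displayed $\Xi_1$, every quantity here and every coefficient in (10) is smooth in $(\varepsilon,\widehat m,c,\tau)$. Substitute $\widehat m=c+\varepsilon\Xi/\sqrt\tau$ and expand in $\varepsilon$. With $x_0=(z-\sqrt\tau\,\Xi_1/\sigma)/\sqrt{1-\tau}$, this gives

$$Q(T_n\le0\mid\text{pilot})=\Phi(x_0)+\big[\varepsilon p_1(\Xi)+\varepsilon^2p_2(\Xi)\big]\Phi'(x_0)+O(\varepsilon^3\log^Cn). \tag{12}$$

Here $p_1,p_2$ are polynomials whose coefficients are smooth in $(c,\tau)$. The function $B_j$ enters $p_j$ only through the additive term $B_j(c,\tau)/(\sigma\sqrt{1-\tau})$. The function $B_2$ does not enter $p_1$.

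*Averaging over the pilot.* For a monomial $q$, the quantity $\mathbb E[q(\Xi)e^{iu\Xi_1}]$ is a constant multiple of a derivative of the characteristic function of $\Xi$. Expand the logarithm of that function in cumulants. Uniformly for $|u|=O(\log n)$,

$$\mathbb E[q(\Xi)e^{iu\Xi_1}]=e^{-\sigma^2u^2/2}\big[q_0(u)+\varepsilon q_1(u)+\varepsilon^2q_2(u)\big]+O(\varepsilon^3\log^Cn).$$

Each $q_j$ is a polynomial in $u$, $\tau^{-1/2}$, and finitely many moments. When $q=1$, the remainder carries an additional factor $|u|$. No nonsingularity of the covariance of $\Xi$ is needed.

Insert this expansion into the representations

$$\Phi'(x)=\frac1{2\pi}\int e^{iux-u^2/2}\,du,\qquad \Phi(x)=\frac12+\frac1{2\pi}\int\frac{\sin ux}u\,e^{-u^2/2}\,du.$$

The Gaussian factor makes $|u|>\log n$ negligible. Each term of (12) therefore has an expansion through order $\varepsilon^2$, with coefficients smooth in $\tau$ and finitely many moments. The leading terms of $\mathbb E\Phi(x_0)$ and $\mathbb E\Phi'(x_0)$ are $\Phi(z)$ and $\sqrt{1-\tau}\,\Phi'(z)$. Hence

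$$Q(T_n\le0)=\Phi(z)+\sum_{j=1}^2\varepsilon^j\Big[\frac{\Phi'(z)}\sigma B_j(c,\tau)+r_j(c,\tau)\Big]+O(\varepsilon^3\log^Cn).$$

The smooth function $r_1$ depends on neither correction, and $r_2$ does not depend on $B_2$. Choose $B_1=-\sigma r_1/\Phi'(z)$ and then $B_2=-\sigma r_2/\Phi'(z)$. These choices do not depend on $\eta$. □

We next make the test exactly valid. For $n\ge2$, let $\psi_{n,\eta}$ certify when $\gamma(\widehat P)\ge\eta$ and $T_n>0$. Adding a constant $u$ to every observation increases $T_n$ by $nu$ and leaves $\gamma(\widehat P)$ unchanged. To bound the size, it therefore suffices to consider centered laws $Q$.

If $\gamma(Q)\ge\eta/2$, Lemma 10 applies. Otherwise, uniform continuity of $\gamma$ and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality make the event $\gamma(\widehat P)\ge\eta$ exponentially unlikely. The supremum of the size over all null populations is thus at most $\delta+O_\eta(n^{-4/3})$.

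Let $\eta_n$ be the smallest member of $\{1,1/2,\dots,1/n\}$ for which this supremum is at most $\delta+n^{-5/4}$. The value one always qualifies, since $\hat\sigma\le1/2$. The preceding bound shows that $\eta_n\to0$. Define

$$\phi_n^{\rm C}=\frac\delta{\delta+n^{-5/4}}\,\psi_{n,\eta_n},$$

and use the constant test $\delta$ for $n<2$. This test is valid for every $n$. For each fixed $\eta>0$, it also satisfies

$$\mathbb E_Q\phi_n^{\rm C}=\delta+o(1/n)\quad\text{uniformly over mean-zero }Q\text{ with }\gamma(Q)\ge\eta. \tag{13}$$

### C.3 Proof of Theorem 5

Suppose the conclusion fails along a sequence of populations with $\gamma(P)\ge\eta$ and $d\to0$. Put $n=n^\star(P)$. By (6), $n\to\infty$ and $d\asymp\varepsilon$. Pass to a subsequence on which $Z$ converges in law to $Z_0$, with standard deviation $\sigma_0>0$, and the bounded numerical sequences below converge. Let $N=n+k$ for a fixed integer $k\ge0$. The theorem uses $k=1$.

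*A null matched to the test.* Put $\nu=z\varepsilon/(2\sigma)$ and $Y=Z-\nu Z^2$. For $\lambda=O(\varepsilon)$, the derivative of $\mathbb E[Ze^{-\lambda Y}]$ is $-\sigma^2+o(1)$. This function therefore has a root $\lambda\sim d/\sigma^2$. Define

$$X=Y+\lambda^{-1}\log\mathbb Ee^{-\lambda Y},\qquad dQ=e^{-\lambda X}dP.$$

Then $\mathbb E_QZ=0$, $|X-Z|=O(\varepsilon)$ uniformly, and $\|P-Q\|_{\rm TV}=O(\varepsilon)$. In particular, (13) applies to $Q$.

The difference $X-Y$ is a constant. With $c$ denoting the central moments of $P$, set

$$x^\circ=n(X-Y)+\tfrac12z\sigma\sqrt n+B_1(c,\tfrac12),\qquad x_j=\sum_{i\le j}X_i-x^\circ,\qquad t=\lambda x^\circ.$$

Then $t=O(1)$ and $\ell_j-t=\lambda x_j$.

Call a sample *typical* if its pilot and full empirical distribution functions are within $\varepsilon\log n$ of that of $P$. By DKW, atypical samples have probability $O(n^{-2})$ under both $P$ and $Q$. On typical samples, $\gamma(\widehat P)\ge\eta_N$ for large $n$, and

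$$\hat\sigma-\sigma=O(\varepsilon\log n),\qquad V-N\sigma^2=O(\sqrt n\log n),\qquad \sum_i(Z_i-\bar Z)^2-V=O(\log^2n).$$

Between $\sigma$ and $\hat\sigma$, the derivative of $u\mapsto Nu+V/u$ is $O(\sqrt n\log n)$. Substitution in (11) gives $T_N=x_N+\hat\sigma\zeta+o(1)$. By the decay of $F'$, uniformly on typical samples,

$$\phi_N^{\rm C}=F(x_N/\sigma_0)+\frac{o(1)}{1+|x_N|^3}+O(n^{-5/4}). \tag{14}$$

*Local probabilities.* For $j\in\{n,N\}$, Berry–Esseen gives probability $O(\varepsilon)$ that $x_j$ lies in any specified unit interval. Consequently, an error $o(1)/(1+x_j^2)$ contributes $o(1/n)$ after taking expectations and multiplying by $\lambda$.

Let $g$ be continuous and integrable, with Fourier transform supported in $[-2\pi/\sigma_0,2\pi/\sigma_0]$. Apply Fourier inversion to $\mathbb Eg(x_j)$ and rescale the frequency by $\sqrt n$. Bound (9) permits dominated convergence. Since $\mathbb Ex_j=O(\sqrt n)$, we obtain

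$$\lambda\,\mathbb E_Pg(x_j)=\frac{c_*}n\int g+o(1/n), \tag{15}$$

where

$$c_*=\lim\frac{\lambda\sqrt n}{\sigma_0}\,\Phi'\Big(\frac{\mathbb Ex_n}{\sigma_0\sqrt n}\Big)>0.$$

*Loss and gain.* Apply (2) to $\phi_N^{\rm C}$. Its first term is $o(1/n)$ by (13). For any event $H$,

$$\mathbb E_P\big[|1-e^{-\lambda x_N}|\mathbf 1_H\big]\le P(H)+e^tQ(H).$$

Thus atypical samples and the last term of (14) contribute $o(1/n)$. So does the region $|x_N|>n^{2/5}$, where the tails of $F$ are $O(n^{-6/5})$. Elsewhere, $|1-e^{-\lambda x_N}|=\lambda|x_N|(1+o(1))$. Hence

$$D_N(t)-\mathbb E_P\phi_N^{\rm C}=\lambda\,\mathbb E_Pq(x_N)+o(1/n),\qquad q(x)=|x|F(-|x|/\sigma_0). \tag{16}$$

Because $\mathbb E_Pe^{-\lambda X}=1$, the conditional contribution to $D_N(t)-D_n(t)$ vanishes when $|x_n|>2k$. Expanding the exponential on the remaining bounded interval gives

$$D_N(t)-D_n(t)=\lambda\,\mathbb E_Pg_k(x_n)+o(1/n),\qquad g_k(x)=\mathbb E(x+\Sigma_k)_+-x_+, \tag{17}$$

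where $\Sigma_k$ is a sum of $k$ independent copies of $Z_0$.

For a centered variable $R$ of finite variance, the function $\mathbb E(x+R)_+-x_+$ is nonnegative and has integral $\operatorname{Var}(R)/2$. Therefore $\int g_k=k\sigma_0^2/2$. Direct integration gives $\int q=\sigma_0^2/8$.

*One observation suffices.* Take $k=1$. Since $X$ converges in law to $Z_0$ and $|q'(x)|=O((1+x^2)^{-1})$, we may replace $x_N$ in (16) by $x_n+Z_0$, with $Z_0$ independent. Define

$$g(x)=g_1(x)-\mathbb Eq(x+Z_0)-\big[\mathbb E(x+\sigma_0\zeta)_+-x_+\big].$$

The bracket is nonnegative, so (16) and (17) imply

$$\mathbb E_P\phi_{n+1}^{\rm C}-D_n(t)\ge\lambda\,\mathbb E_Pg(x_n)-o(1/n).$$

The function $g$ is integrable, with

$$\int g=\sigma_0^2\big(\tfrac12-\tfrac18-\tfrac18\big)=\sigma_0^2/4.$$

Since $x_+-q(x)=xF(x/\sigma_0)$, it can also be written as

$$g(x)=\mathbb E\Big[(x+Z_0)F\Big(\frac{x+Z_0}{\sigma_0}\Big)\Big]-\mathbb E(x+\sigma_0\zeta)_+ .$$

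Its second derivative is a linear combination of averaged translates of $F'(x/\sigma_0)$ and $xF''(x/\sigma_0)$. These have Fourier support in $[-2\pi/\sigma_0,2\pi/\sigma_0]$, and therefore so does $g$. Applying (15),

$$\mathbb E_P\phi_{n+1}^{\rm C}\ge D_n(t)+\frac{c_*\sigma_0^2}{4n}-o(1/n)>\mathcal V_n(P)\ge1-\beta$$

for large $n$. This contradicts the choice of the sequence. □

### C.4 Proof of Proposition 6

We keep the notation of Section C.3. Its estimates (14)–(17) used only $d\asymp n^{-1/2}$ and a lower bound on $\gamma$, and it suffices to argue along subsequences.

Because $Z_0$ is nonlattice, the proof of (15) works for every compact Fourier support. Apply it to $e^{iux}g_0(x)$, where $g_0>0$ is integrable with compact Fourier support. Lévy's continuity theorem then extends (15) to continuous functions of compact support. The unit-interval bound extends it further to continuous $g=O((1+x^2)^{-1})$. The same statement holds under $Q$, with another positive constant.

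We next identify the shape of $\phi_N^{\rm L}$ near its boundary. Put

$$\Gamma(s)=\delta\int_0^\infty e^{su-u^2/2}du-(1-\delta)\int_{-\infty}^0e^{su-u^2/2}du=\frac{\delta-\Phi(-s)}{\Phi'(s)}.$$

Then $\Gamma(z)=0$ and $\Gamma'(z)=1$. Keeping the cubic term in the proof of Lemma 8 gives, for bounded $s=S/\sqrt V$,

$$\sqrt V(h_+-h_-)=\Gamma(s)+\frac{\sum_iZ_i^3}{3V^{3/2}}\Gamma'''(s)+O(1/V).$$

Consider a typical sample with bounded $\Delta$, and apply this formula after deleting observation $i$. It gives

$$V(h_{+,i}-h_{-,i})=y-Z_i+O(\varepsilon),\qquad y=\Delta+\frac{\Gamma'''(z)}{3V}\sum_jZ_j^3 .$$

Linearizing $\sqrt V$ shows that $y=x_N+y_0+o(1)$ for a constant $y_0$. Also $U_+\le e^{(S-V/4)/a}\to0$. Formula (4) therefore yields

$$\phi^{\rm L}_N=G(x_N+y_0)+o(1),\qquad G(y)=-\sigma_0^{-2}\,\mathbb E[Z_0(y-Z_0)_+].$$

Together with Lemma 8, this bounds the error by $o(1)e^{-|x_N|/2}$ on all typical samples.

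The function $G$ is the distribution function of the zero-bias transform $Z^*$ of $Z_0$ (Goldstein & Reinert, 1997). This transform is defined by $\sigma_0^2\,\mathbb Ef'(Z^*)=\mathbb E[Z_0f(Z_0)]$. Taking $f(x)=x^2$ and $f(x)=x^3$ gives $\operatorname{Var}(Z^*)=\kappa\sigma_0^2$.

The sizes of $\phi_N^{\rm L}$ and $\phi_N^{\rm C}$ under $Q$ differ by $o(1/n)$. The local limit under $Q$ thus forces

$$\int[G(x+y_0)-F(x/\sigma_0)]\,dx=0,$$

which means $y_0=\mathbb EZ^*$. Consequently,

$$\int|x|\,\big|\mathbf 1\{x>0\}-G(x+y_0)\big|\,dx=\kappa\sigma_0^2/2 .$$

Combining (2) with (15)–(17), we obtain

$$\mathbb E_P\phi^{\rm L}_{n+k}=D_n(t)+\frac{c_*\sigma_0^2}{2n}(k-\kappa)+o(1/n),\qquad \mathbb E_P\phi_n^{\rm C}=D_n(t)-\frac{c_*\sigma_0^2}{8n}+o(1/n).$$

For the upper bound, take $n=n^\star(P)$ and the smallest integer $k>\kappa$. The first power eventually exceeds $D_n(t)\ge1-\beta$.

For the lower bound, take $n=n^\star(P)-1$ and any integer $0\le k<\kappa-1/4$. Eventually,

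$$\mathbb E_P\phi^{\rm L}_{n+k}<\mathbb E_P\phi_n^{\rm C}\le\mathcal V_n(P)<1-\beta.$$

By part 4 of Theorem 2, the power of $\phi^{\rm L}$ is nondecreasing in the sample size. Hence $n_{\rm L}\ge n^\star+k$. The largest such $k$ is at least $\kappa-5/4$. If there is no such $k$, the bound follows from $n_{\rm L}\ge n^\star$. □
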